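\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gM}{\mathcal M}
\newcommand{\gL}{\mathcal L}
\newcommand{\gF}{\mathcal F}
\newcommand{\gE}{\mathcal E}
\newcommand{\W}{\mathsf W_1}
\newcommand{\rn}{\mathfrak r_n}
\newcommand{\bt}{\bar\tau}
\newcommand{\eps}{\varepsilon}
\newcommand{\od}{\,\mathrm d}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of Intrinsic Wasserstein Rates\\ for Score-Based Generative Models on Smooth Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
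\maketitle

\begin{abstract}
Score-based generative models work in $\R^D$, while their data often lie on a manifold of much smaller dimension $d$. For a $\beta$-H\"older density bounded below on a compact smooth manifold with $d>2$, Fu, Suzuki, Lee and Nitanda showed that denoising score matching over sparse ReLU networks achieves the Wasserstein--1 rate $\tilde{\mathcal O}(D^{\mathcal O_\beta(d)}n^{-(\beta+1)/(d+2\beta)})$. We give a short proof of this theorem, including its network-size bounds. At every noise level we approximate the score by evaluating its defining integrals with a cubature rule. At small noise the nodes follow the input through the affine chart maps, so the proof needs no nearest-point projection and no Laplace expansion. At large noise a variance calculation controls the estimation error regardless of network size. The argument also replaces the ambient exponent $\mathcal O_\beta(d)$ by an absolute constant, and it removes a correction term and two sample-size conditions from the theorem.
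\end{abstract}

\section{Introduction}

Score-based generative models (SGMs) \cite{ho,song} produce samples by learning to undo a Gaussian corruption of the data. They operate in a space of large dimension $D$. One would like their sample complexity to be governed by the dimension $d$ of the set on which the data lie.

Fu, Suzuki, Lee and Nitanda \cite[Theorem~5.1 and Corollary~H.1]{fu} established such a guarantee. Let $P_0$ have a $\beta$-H\"older density, of norm at most $B_0$ and bounded below by $p_{\min}$, on a compact smooth $d$-manifold $\gM\subset[0,1]^D$. Put $\rn=n^{-(\beta+1)/(d+2\beta)}$. Their estimator fits a clipped sparse ReLU network on each of $\mathcal O(\log n)$ time slabs, and the generated law satisfies
\begin{equation}\label{eq:source}
 \E\,\W(P_0,\widehat P_{t_0})\le
 \tilde{\mathcal O}\Bigl(\Gamma^CB_0^Cp_{\min}^{-C}(D\vee\log n)^{\mathfrak p_{\beta,d}}
 \bigl[\rn+n^{-1/2}+n^{-1/2}\rn^{-d/(2q_\star)}\bigr]\Bigr).
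\end{equation}
Here $\Gamma$ controls an atlas of $\gM$ up to a finite order determined by $q_\star$. For $d>2$ and a suitable $q_\star$, the bracket is $\mathcal O(\rn)$ and $\mathfrak p_{\beta,d}=\mathcal O_\beta(d)$. Up to the same prefactor, the networks have $n^{d/(d+2\beta)}$ weights.

The main difficulty is to approximate the score when the noise level $\sigma$ is below the statistical resolution $n^{-1/(d+2\beta)}$. The score is a ratio of two Gaussian integrals over $\gM$. A fixed discretization of these integrals needs about $\sigma^{-d}$ points, which is too many. For a given input $x$, however, only a patch of radius about $\sigma$ contributes. The proof in \cite{fu} locates this patch by building a network for the nearest point of $\gM$, and expands the integrals around that point. We observe that numerical integration requires only a box that \emph{contains} the patch. The charts are affine maps of $\R^D$, so applying them to $x$ itself gives such a box. A fixed cubature rule with polylogarithmically many nodes, moved to that box, then computes the score.

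\begin{table}[h]
\centering\small
\caption{Proofs of the $\W$ rate $\rn$ on nonlinear manifolds. Logarithms are omitted and $D\le n^{\mathcal O(1)}$.}
\label{tab:comparison}
\begin{tabular}{c|c|c|c}
\hline
Paper & Score class & Device at small noise & Ambient factor\\ \hline
\cite{azangulov} (revised version) & built on an estimate of $\gM$ & local dimension reduction & $1$\\
\cite{zhang} & ambient ReLU networks & network for the projection & $D^{\mathcal O_\beta(d)}$\\
\cite{fu} & ambient ReLU networks & Gauss--Newton and Laplace & $D^{\mathcal O_\beta(d)}$\\
This paper & ambient ReLU networks & cubature on a moving box & $D^{\mathcal O(1)}$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Comparison with prior manifold analyses.}
Oko, Akiyama and Suzuki \cite{oko} introduced slabwise training and treated linear supports, and Tang and Yang \cite{tang} extended the analysis to curved ones. Table~\ref{tab:comparison} lists the closest later results. Azangulov, Deligiannidis and Rousseau \cite{azangulov} have the best dependence on $D$, for a different estimator that first reconstructs the support from the sample. Other works relax the manifold assumption and obtain different rates \cite{yakovlev,chakraborty}. Mu et al.\ \cite{mu} approximate the score of an arbitrary compactly supported law through a fixed discretization, at a cost of at least $\sigma^{-d}$. For full-dimensional densities, a streamlined analysis is given in \cite{stephanovitch}. Appendix~\ref{app:related} compares our theorem with \eqref{eq:source} and credits the ideas we borrow.

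\subsection{Our contributions}

\begin{enumerate}[(i)]
\item \emph{One approximation argument for all noise levels.} A single cubature estimate (Lemma~\ref{lem:cubature}) replaces the tangent-cell expansion, the Gauss--Newton network with its anchors and gates, and the Laplace expansion of \cite{fu}. The only approximation results we import are the standard networks for products, reciprocals, the exponential and the noise schedule.
\item \emph{Direct statistical arguments.} We prove the oracle inequalities and the passage from score error to $\W$ error. Covering numbers are needed on the first slab only.
\item \emph{A stronger statement.} Theorem~\ref{thm:main} gives \eqref{eq:source} for every $d\ge1$, without the last term in the bracket and with an absolute power of $D$. It does not require the two small-noise conditions of \cite{fu}.
\end{enumerate}

\noindent\textbf{Technical overview.}
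Let $\bt_k$ be the largest noise-to-signal ratio on the $k$th slab. A score error of size $\eps$ in $L^2$ on that slab moves the generated law by about $\bt_k\eps$ (Section~\ref{sec:w1}), so the target accuracy is $\rn/\bt_k$. Section~\ref{sec:approx} reaches this accuracy with networks of size at most about $n^{d/(d+2\beta)}$. Section~\ref{sec:est} shows that empirical risk minimization retains it, up to a parametric term. The appendices contain all proofs.

\section{Background}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta$. Fix $d\ge1$, $\beta>0$, $a_0>0$ and an integer $q\ge2\beta+1$. Throughout, $n\ge3$, $D\le n^{a_0}$, and
\[
 h=n^{-1/(d+2\beta)},\qquad \rn=h^{\beta+1},\qquad H=D\vee\log n,\qquad\text{so that}\quad h^{2-d}/n=\rn^2 .
\]
The letter $C$ and the constants in $\asymp$ depend only on $d,\beta,q,a_0$ and the fixed constants of Section~\ref{sec:sgm}. The letter $c$ denotes an \emph{absolute} constant. With $\Lambda$ the geometry and density parameter defined in \eqref{eq:Lambda},
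\[
 a\preceq b\qquad\text{means}\qquad a\le C\Lambda^CH^c\,b .
\]
Thus $\preceq$ hides absolute powers of $D$ and $\log n$, but does not hide $(\log n)^d$.

\subsection{Score-based Generative Models}\label{sec:sgm}

\textbf{Forward process.}
The variance-preserving process is $\mathrm dX_t=-\alpha(t)X_t\od t+\sqrt{2\alpha(t)}\od B_t$ with $X_0\sim P_0$. We use the schedules of \cite{oko}, whose schedule lemma \cite{fu} also invokes: $\alpha$ lies between two positive constants and its derivatives of all orders are bounded by one. Put
\[
 m_t=e^{-\int_0^t\alpha},\qquad \sigma_t^2=1-m_t^2,\qquad \tau_t=\sigma_t/m_t .
\]
Then $X_t=m_t(X_0+\tau_tZ)$, where $Z$ has the standard Gaussian law $\gamma$ and is independent of $X_0$. Let $P_t$ and $p_t$ be the law and density of $X_t$. The score $s^*(\cdot,t)=\nabla\log p_t$ satisfies Tweedie's formula
\begin{equation}\label{eq:tweedie}
 \sigma_ts^*(X_t,t)=-\E[Z\mid X_t].
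\end{equation}

\noindent\textbf{Time grid.}
Take $t_0<t_1<\dots<t_K=T$ with $t_0\asymp\rn^2$, $t_1\asymp h^2$, $T\asymp\log n$, $K\le C\log n$, and $t_k-t_{k-1}\le C(t_{k-1}\wedge1)$ for $k\ge2$. The grid of \cite{fu}, which is dyadic up to time one, has these properties. Write $I_k=[t_{k-1},t_k]$ and $\bt_k=\tau_{t_k}$. Since $\sigma_t^2\asymp t\wedge1$ and $(\log\tau_t)'=\alpha(t)/\sigma_t^2$,
\begin{equation}\label{eq:grid}
 \rn/C\le\tau_t\le n^C\ \text{ on }[t_0,T],\qquad
 \bt_1\asymp h,\qquad
 \tau_t\asymp\bt_k\ \text{ on }I_k\ (k\ge2),\qquad
 \int_{t_0}^T\frac{\mathrm dt}{\sigma_t^{2}}\le C\log n .
\end{equation}

\noindent\textbf{Neural network class.}
We use the clipped classes of \cite{fu}. A member of $\gF_k=\gF_k(L,S_k)$ first projects $(x,t)$ onto $[-B_x,B_x]^D\times I_k$, where $H\le B_x\le n^C$, and rescales this box to the unit cube. It then applies a ReLU network of depth $L$ and width $S_k$ with at most $S_k$ nonzero parameters, each bounded by $e^L$. Finally it clips the output coordinates, so that
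\begin{equation}\label{eq:clip}
 |s(x,t)|_\infty\le C_{\rm clip}\sqrt H/\sigma_t .
\end{equation}
The constant $C_{\rm clip}$ is sufficiently large in terms of the other fixed constants.

\medskip\noindent\textbf{Empirical risk minimization.}
Define
\[
 \|f\|_k^2=\int_{I_k}\!\E|f(X_t,t)|^2\od t,\qquad
 \gL_k(s)=\|s-s^*\|_k^2,\qquad
 \ell_k(s,y)=\int_{I_k}\!\E\bigl|s(m_ty+\sigma_tZ,t)+Z/\sigma_t\bigr|^2\od t .
\]
Let $\mathbb P_n$ be the empirical measure of $n$ independent samples from $P_0$. Let $\widehat s_k$ minimize $\mathbb P_n\ell_k(s,\cdot)$ over $\gF_k$; a measurable minimizer exists because the parameter set is compact. Set $\widehat s=\widehat s_k$ on $I_k$.

\medskip\noindent\textbf{Generating new samples.}
We index reverse paths by forward time, so that $Y_t$ runs from $t=T$ down to $t=t_0$. The process is \emph{driven by} $s$ if $\bar Y_r=Y_{T-r}$ solves
\[
 \mathrm d\bar Y_r=\alpha(T-r)\bigl(\bar Y_r+2s(\bar Y_r,T-r)\bigr)\od r+\sqrt{2\alpha(T-r)}\od B_r .
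\]
If $Y_T\sim P_T$ and $s=s^*$, then $Y_t\sim P_t$ for all $t$ \cite{haussmann}. The estimator $\widehat P_{t_0}$ is the law of $Y_{t_0}$ when $Y_T\sim\gamma$ and $s=\widehat s$.

\subsection{Manifold Hypothesis}

The following assumptions are those of \cite{fu} and are in force throughout.

\begin{assumption}\label{as:manifold}
$\gM\subset[0,1]^D$ is a compact embedded $C^\infty$ manifold of dimension $d$ without boundary.
\end{assumption}

\begin{assumption}\label{as:density}
$P_0$ has a density $p_0$ with respect to the volume measure of $\gM$. In a fixed finite atlas, $p_0$ has $\beta$-H\"older norm at most $B_0$, where $B_0\ge1$. Moreover $p_0\ge p_{\min}$ for some $p_{\min}\in(0,1]$.
\end{assumption}

Locally $\gM$ is a graph over its tangent space. Hence there are finitely many \emph{affine} maps $\phi_i:\R^D\to\R^d$, smooth maps $z_i:[0,1]^d\to\gM$ with $\phi_i\circ z_i=\mathrm{id}$, and a smooth partition of unity $(\rho_i)$ with $\rho_i$ supported in $z_i((0,1)^d)$. Let $J_i$ be the Jacobian of $z_i$. Let $\Gamma\ge2$ bound
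\begin{itemize}
\item the number of charts and the Lipschitz constants of the $\phi_i$;
\item the derivatives up to order $q$ of $\rho_i\circ z_i$, of $J_i$, and of each coordinate of $z_i$;
\item the factor lost in transferring H\"older norms to these charts, so that $p_0\circ z_i$ has norm at most $\Gamma B_0$.
\end{itemize}
A fixed power of the geometry envelope of \cite{fu} is such a bound. For a large constant $C$, put
\begin{equation}\label{eq:Lambda}
 \Lambda=C\,\Gamma^{d+3}B_0/p_{\min},\qquad a_i=J_i\cdot(\rho_ip_0)\circ z_i .
\end{equation}
Each $a_i$ is nonnegative and has $\beta$-H\"older norm at most $\Lambda$. Because $\phi_i\circ z_i=\mathrm{id}$, the singular values of $\nabla z_i$ are at least $1/\Gamma$. Their product is $J_i\le\Gamma$, so $z_i$ is $\Lambda$-Lipschitz and $J_i\ge\Gamma^{-d}$. Changing variables gives, for $g\ge0$,
\begin{equation}\label{eq:charts}
 \int g\od P_0=\sum_i\int_{[0,1]^d}g(z_i(u))\,a_i(u)\od u,\qquad
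 \sum_i\int_{[0,1]^d}g(z_i(u))\od u\le\Lambda\int g\od P_0 .
\end{equation}
Applying the second relation to the indicator of a Euclidean ball yields
\begin{equation}\label{eq:ball}
 P_0(B(y,r))\ge C^{-1}\Lambda^{-d-1}(r\wedge1)^d\qquad(y\in\gM,\ r>0).
\end{equation}
We use no other geometric information.

\section{Score Approximation on Smooth Manifolds}\label{sec:approx}

Fix a slab $I_k$. Its target accuracy, its cell count and a localization radius are
\[
 \eps_k=\rn/\bt_k\ge n^{-C},\qquad
 M_k=\bt_k^{-d}+\rn^{-d/q}\le Ch^{-d},\qquad
 R=\sqrt{C_0\log(n\Lambda)},
\]
where $C_0\ge16$ is a large constant. Note that $R^2\le C\Lambda\log n$. We drop the subscript $t$ from $m_t,\sigma_t,\tau_t$.

\subsection{Integral Representation and Localization}

For a compactly supported signed measure $\nu$ on $\R^D$, define, wherever the denominator is nonzero,
\begin{equation}\label{eq:snu}
 s_\nu(x,t)=\frac{\int(my'-x)\,e^{-|x-my'|^2/2\sigma^2}\od\nu(y')}{\sigma^2\int e^{-|x-my'|^2/2\sigma^2}\od\nu(y')} .
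\end{equation}
Then $s^*=s_{P_0}$. To analyze this ratio, fix $t\in I_k$ and $y\in\gM$, and let $X=m(y+\tau Z)$. Put
\[
 F_0(v)=e^{\langle Z,v\rangle-|v|^2/2},\qquad F(v)=(1,v)F_0(v)\in\R^{1+D},\qquad
 \Phi(\nu)=\int F\Bigl(\frac{y'-y}{\tau}\Bigr)\od\nu(y'),
\]
and split $\Phi=(\Phi_0,\Phi_1)\in\R\times\R^D$. At $x=X$ and $y'=y+\tau v$, the kernel in \eqref{eq:snu} equals $e^{-|Z|^2/2}F_0(v)$. Hence
\begin{equation}\label{eq:ratio}
 \sigma s_\nu(X,t)=\Phi_1(\nu)/\Phi_0(\nu)-Z .
\end{equation}
Call $v$ \emph{admissible} if $y+\tau v$ is within distance $\tau/\sqrt D$ of $\gM$.

\begin{lemma}[Localization]\label{lem:local}
There is an event $\gE=\gE(y,t)$ of probability at least $1-\eps_k^2$ on which:
\begin{enumerate}[(a)]
\item $|Z|\le R\sqrt D$, and $|\phi_i(X/m)-\phi_i(y)|_\infty\le\Lambda R\tau$ for every $i$;
\item every admissible $v$ satisfies $|\langle Z,v\rangle|\le R(|v|+4)$, and also $|F(v)|\le e^{-R^2}$ if $|v|\ge4R$;
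\item $e^{-R^2}\le\eps_k\Phi_0(P_0)$.
\end{enumerate}
\end{lemma}

\subsection{Cubature at Small and Large Noise}\label{sec:construction}

Divide each chart cube $[0,1]^d$ into cubes $Q$ of side $\eta=1/\lceil\bt_k^{-1}\vee\rn^{-1/q}\rceil$. There are at most $C\Lambda M_k$ cells in all. For a cell $Q$ of chart $i$, let $\tilde z_Q$ be the Taylor polynomial of $z_i$ of degree $q-1$ at the center of $Q$. Given an input $(x,t)$, choose a box $Q_x\subset Q$ and a weight $\tilde a_Q$ as follows.
\begin{itemize}
\item \emph{Large noise} ($k\ge2$). Take $Q_x=Q$ and $\tilde a_Q=a_i$.
\item \emph{Small noise} ($k=1$). Let $Q_x$ be the box whose opposite corners are obtained by clamping the two points $\phi_i(x/m)\pm5\Lambda R\tau\,(1,\dots,1)$ coordinatewise to $Q$. Let $\tilde a_Q$ be the Taylor polynomial of $a_i$ of degree $\lfloor\beta\rfloor$ at the center of $Q$.
\end{itemize}
For any degree $N\ge1$ there are at most $CN^d$ nodes $u_{Q,j}\in Q_x$ and weights $w_{Q,j}$ with
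\begin{equation}\label{eq:rule}
 \sum_jw_{Q,j}\,\pi(u_{Q,j})=\int_{Q_x}\pi\,\tilde a_Q\od u\quad\text{for all polynomials $\pi$ of degree $\le N$},\qquad
 \sum_j|w_{Q,j}|\le C\Lambda\eta^d .
\end{equation}
For $k\ge2$ this is Tchakaloff's theorem (Fact~\ref{fact:tchakaloff}) for the measure $a_i\od u$ on $Q$, and the rule does not depend on the input. For $k=1$, fix one positive rule of degree $N+\lfloor\beta\rfloor$ for Lebesgue measure on $[0,1]^d$, map it affinely onto $Q_x$, and multiply its $j$th weight by $\mathrm{vol}(Q_x)\,\tilde a_Q(u_{Q,j})$. The nodes and weights are then polynomials of bounded degree in the corners of $Q_x$. In both cases we replace $P_0$ by
\[
 \nu_{x,t}=\sum_Q\sum_jw_{Q,j}\,\delta_{\tilde z_Q(u_{Q,j})} .
\]

\begin{lemma}[Cubature]\label{lem:cubature}
There are a degree $N\le C\Lambda^4R^2$ and a number $1\le\Theta\preceq1$, neither depending on $y$, $t$ or $Z$, such that if $\Theta\eps_k\le1/2$, then on $\gE$
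\[
 |\Phi(\nu_{X,t})-\Phi(P_0)|\le\Theta\eps_k\,\Phi_0(P_0).
\]
\end{lemma}

The map $(x,t)\mapsto s_{\nu_{x,t}}(x,t)$ is an explicit formula of bounded depth, which a ReLU network can evaluate. This gives the approximation theorem.

\begin{proposition}[Score approximation]\label{prop:approx}
There are $L\preceq1$ and $S_k\preceq M_k(\log n)^d$, depending on $\gM$ and $P_0$ only through $\Lambda$, such that each $\gF_k(L,S_k)$ contains a function $s_k$ with $\gL_k(s_k)\preceq\eps_k^2$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:approx}.

\section{Score Estimation on Smooth Manifolds}\label{sec:est}

Let $\mathcal N_k$ be the covering number of $\gF_k$ at radius $1/n$ in the uniform norm. The next result is proved in Appendix~\ref{app:est}. Its second bound does not involve the size of the class.

\begin{proposition}[Oracle inequalities]\label{prop:oracle}
For every $s_0\in\gF_k$,
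\begin{align}
 \E\,\gL_k(\widehat s_k)&\preceq\gL_k(s_0)+\frac{1+\log\mathcal N_k}{n},\label{eq:oracle-a}\\
 \E\,\gL_k(\widehat s_k)&\preceq\gL_k(s_0)+\frac{(1\wedge\bt_k)^{2-d}}{n\,\bt_k^2}\qquad\text{if }k\ge2.\label{eq:oracle-b}
\end{align}
\end{proposition}

Take the classes of Proposition~\ref{prop:approx} and $s_0=s_k$, so that $\bt_k^2\gL_k(s_0)\preceq\rn^2$. For $k=1$, use \eqref{eq:oracle-a}, where $\log\mathcal N_1\preceq h^{-d}(\log n)^d$ by Fact~\ref{fact:cover} and $\bt_1\asymp h$. For $k\ge2$, use \eqref{eq:oracle-b}, where $(1\wedge\bt_k)^{2-d}\le1+Ch^{2-d}$. Since $h^{2-d}/n=\rn^2$, every slab satisfies
\begin{equation}\label{eq:learned}
 \bt_k^2\;\E\,\gL_k(\widehat s_k)\preceq(\log n)^d\,\rn^2+1/n .
\end{equation}

\section{Distribution Estimation in $\W$ Distance}\label{sec:w1}

The last ingredient, proved in Appendix~\ref{app:w1}, is deterministic.

\begin{proposition}[Slabwise perturbation]\label{prop:transfer}
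Let $\widehat s$ be any Borel function that satisfies \eqref{eq:clip} and is Lipschitz in $x$ uniformly in $t$. The law that it generates satisfies
\[
 \W(P_{t_0},\widehat P_{t_0})\preceq m_T+\sum_{k=1}^K\bt_k\,\gL_k(\widehat s)^{1/2}.
\]
\end{proposition}

\begin{theorem}[Main $\W$ guarantee]\label{thm:main}
Let Assumptions~\ref{as:manifold} and~\ref{as:density} hold with $d\ge1$, $\beta>0$ and $D\le n^{a_0}$. There are network parameters, depending on $\gM$ and $P_0$ only through $\Lambda$, with
\[
 L\le C\Lambda^CH^c,\qquad \sum_{k=1}^KS_k\le C\Lambda^CH^c(\log n)^d\,n^{d/(d+2\beta)},
\]
for which the estimator of Section~\ref{sec:sgm} satisfies
\[
 \E\,\W(P_0,\widehat P_{t_0})\le C\Lambda^CH^c\bigl[(\log n)^{d/2}\,\rn+n^{-1/2}+m_T\bigr].
\]
Here $c$ is an absolute constant. If $T\ge(\log n)/(2\inf\alpha)$, the term $m_T$ can be dropped. If in addition $d\ge2$, then
\[
 \E\,\W(P_0,\widehat P_{t_0})\le\tilde{\mathcal O}\bigl(\Gamma^CB_0^Cp_{\min}^{-C}\,D^c\,n^{-(\beta+1)/(d+2\beta)}\bigr).
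\]
\end{theorem}

\begin{proof}
The size bounds follow from Proposition~\ref{prop:approx}, since $M_k\le Ch^{-d}$ and $K\le C\log n$. Coupling $X_0$ with $X_{t_0}$ gives $\W(P_0,P_{t_0})\le\sqrt D(1-m_{t_0}+\sigma_{t_0})\le C\sqrt D\,\rn$. Now apply Proposition~\ref{prop:transfer}, take expectations, and use Jensen's inequality and \eqref{eq:learned}. Finally, $m_T\le e^{-T\inf\alpha}$, and $n^{-1/2}\le\rn$ when $d\ge2$.
\end{proof}

\section{Conclusion}

The intrinsic $\W$ rate follows from Taylor's theorem, Tchakaloff's theorem and elementary Gaussian estimates. The geometry enters through charts that extend to affine maps of the ambient space. The lower bound on the density enters only through the second relation in \eqref{eq:charts}. We have not optimized the exponent $c$. Like \cite{fu}, we treat exact empirical minimizers and a continuous-time sampler, so optimization and discretization errors lie outside the result.

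\appendix

\section{More Discussion of Related Work}\label{app:related}

\subsection{Detailed Comparison with Fu, Suzuki, Lee and Nitanda}

\textbf{Rates and sizes.}
The geometry order in \cite{fu} satisfies $q_{\rm geom}=q_\star+2\ge2\beta+2$, so we may take $q=q_{\rm geom}$. Their exponent $\mathfrak p_{\beta,d}$ is at least $3d/2$ plus an unspecified universal constant, whereas $H^c(\log n)^d\le H^{d+c}$. Theorem~\ref{thm:main} therefore implies \eqref{eq:source} and the accompanying bounds on depth, width, sparsity and weights. Corollary~H.1 of \cite{fu} displays the initialization error separately, with prefactor $\sqrt D$, and then absorbs it by taking $T$ to be a large multiple of $\log n$. Our term $m_T$ carries the general prefactor and is absorbed in the same way.

The proof also covers the larger classes used in \cite{fu}. Enlarging $\gF_k$ costs nothing for $k\ge2$, by \eqref{eq:oracle-b}. Multiplying the parameters of $\gF_1$ by $H^{\mathcal O_\beta(d)}$ costs a factor of the same form in \eqref{eq:oracle-a}.

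\medskip\noindent\textbf{Time switches.}
As in \cite{fu}, the slab networks can be merged into one. Let $\theta_k:\R\to[0,1]$ be a trapezoid supported in $I_k$ and equal to one except within $n^{-C}$ of its endpoints. Let $G=C_{\rm clip}\sqrt H/\sigma_{t_0}$. Clamp the outputs of the $k$th network to $[-G\theta_k(t),G\theta_k(t)]$, sum over $k$, and clip as in \eqref{eq:clip}. Clamping is an exact ReLU operation, so the size bounds persist. The result differs from $\widehat s$ only on a set of times of length $2Kn^{-C}$. For large $C$ this does not affect \eqref{eq:learned}, and Proposition~\ref{prop:transfer} applies as before.

\subsection{Origins of the Ingredients}

Restricting a Gaussian integral to an input-dependent window and expanding the exponential there is done in the flat case in \cite{oko}. Local polynomial models of the manifold appear in \cite{tang,azangulov,yakovlev}. Reducing a Gaussian mixture to few atoms by matching moments is classical in mixture estimation \cite{ghosal}. The principle behind Lemma~\ref{lem:local}(b), that the noise has small inner products with all chords of $\gM$ however large $D$ is, comes from \cite{azangulov}. Our contribution to the approximation step is the moving cubature rule, which combines these ideas without a projection.

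Inequality \eqref{eq:oracle-a} and its proof follow \cite[Theorem~G.1]{fu}, which builds on \cite{fulee}. The proof of \eqref{eq:oracle-b} adapts to the denoising loss the $\chi^2$ calculation for smoothed empirical measures in \cite{goldfeld}. Smoothed empirical measures are also used for score estimation in \cite{fulee}.

The interpolation in Appendix~\ref{app:w1} is that of \cite[Lemma~D.7]{oko}. There, generated samples outside a fixed cube are reset to zero. The estimator of \cite{fu} has no such reset, which is why we include a second-moment bound.

\section{Proofs for Score Approximation}\label{app:approx}

\subsection{Proof of Lemma~\ref{lem:local}}

Put $\lambda=\log(n\Lambda)$, so that $R^2=C_0\lambda$. In this proof $C$ does not depend on $C_0$. Since the $z_i$ are $\Lambda$-Lipschitz and $\tau\ge\rn/C$, the manifold has a $(\tau/\sqrt D)$-net with at most $e^{C\lambda}$ points. Consider the following unit vectors: the coordinate vectors, the normalized rows of the linear parts of the $\phi_i$, and the directions from $y$ to the net points. Let $\gE$ be the event that $|\langle Z,\omega\rangle|\le R$ for each such vector $\omega$. By a union bound, $\Pr(\gE^c)\le2e^{C\lambda-R^2/2}\le\eps_k^2$ for large $C_0$. Part (a) is immediate.

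If $v$ is admissible, there is a net point $y+\tau v'$ with $|v-v'|\le2/\sqrt D$. Hence
\[
 |\langle Z,v\rangle|\le R|v'|+|Z|\,|v-v'|\le R(|v|+4).
\]
If also $|v|\ge4R\ge16$, then $F_0(v)\le e^{R^2-|v|^2/4}$ and $|(1,v)|\le e^{|v|^2/8}$, so $|F(v)|\le e^{-R^2}$. This proves (b).

By (b), $F_0(v)\ge e^{-6R}$ for admissible $v$ with $|v|\le1$. With \eqref{eq:ball} this gives
$\eps_k\Phi_0(P_0)\ge\eps_ke^{-6R}P_0(B(y,\tau))\ge e^{-6R-C\lambda}$, which is at least $e^{-R^2}$ for large $C_0$. \qed

\subsection{Proof of Lemma~\ref{lem:cubature}}

Work on $\gE$ and take $x=X$. For $u$ in a cell $Q$ of chart $i$, write
\[
 v=(z_i(u)-y)/\tau,\qquad \tilde v=(\tilde z_Q(u)-y)/\tau .
\]

\emph{Step 1: properties common to both noise regimes.} We claim that
\begin{equation}\label{eq:common}
 |\tilde v-v|+|\tilde a_Q-a_i|\le C\Lambda\sqrt D\,\eps_k\ \text{ on }Q,\qquad
 \operatorname{diam}Q_x\le C\Lambda R\tau,\qquad
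 |v|\ge4R\ \text{ on }Q\setminus Q_x .
\end{equation}
Taylor's theorem gives $|\tilde v-v|\le C\Lambda\sqrt D\,\eta^q/\tau$. For $k\ge2$ we have $\eta^q\le\rn$, $\eta\le\bt_k$ and $\tau\asymp\bt_k$, and \eqref{eq:common} follows. For $k=1$ we have $\eps_1\asymp h^\beta$, $\eta^q/\tau\le Ch^{2\beta+1}/\rn=Ch^\beta$ and $|\tilde a_Q-a_i|\le C\Lambda h^\beta$. The diameter bound holds by construction. If $u\in Q\setminus Q_x$, then $|u-\phi_i(X/m)|_\infty>5\Lambda R\tau$, and Lemma~\ref{lem:local}(a) gives
\[
 4\Lambda R\tau\le|u-\phi_i(y)|=|\phi_i(z_i(u))-\phi_i(y)|\le\Lambda\tau|v| .
\]
This proves \eqref{eq:common}. The rest of the proof does not distinguish the regimes.

We require $\Theta\ge C\Lambda RD$. Then $|\tilde v-v|\le1/(R\sqrt D)$, so both $v$ and $\tilde v$ are admissible.

\emph{Step 2: replace the integrand.} We have
\begin{equation}\label{eq:F}
 |F(v)|\le5RF_0(v)+e^{-R^2},\qquad
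 |F(\tilde v)-F(v)|\le CR^2\sqrt D\,|\tilde v-v|\,F_0(v)+2e^{-R^2}.
\end{equation}
The first bound follows from Lemma~\ref{lem:local}(b), and so does the second when $|v|\wedge|\tilde v|\ge4R$. Otherwise the segment from $v$ to $\tilde v$ lies in the ball of radius $5R$, where $|\nabla\log F_0|\le6R\sqrt D$. On that segment we thus have $F_0\le e^6F_0(v)$ and $\|\nabla F\|_{\rm op}\le CR^2\sqrt D\,F_0(v)$, which gives the second bound.

By \eqref{eq:common}, \eqref{eq:F} and Lemma~\ref{lem:local}(b), every $u\in Q$ satisfies
\[
 \bigl|\mathbf 1_{Q_x}\tilde a_QF(\tilde v)-a_iF(v)\bigr|\preceq\eps_kF_0(v)+e^{-R^2}.
\]
Integrate in $u$, sum over the cells, and use both relations in \eqref{eq:charts}:
\begin{equation}\label{eq:replace}
 \Bigl|\sum_Q\int_{Q_x}F(\tilde v)\,\tilde a_Q\od u-\Phi(P_0)\Bigr|\preceq\eps_k\Phi_0(P_0)+e^{-R^2}.
\end{equation}

\emph{Step 3: replace the integrals by sums.} We show that on $Q_x$ the function $u\mapsto F(\tilde v)$ is within $e^{-R^2}$ of a vector-valued polynomial of degree at most $N$. If $|\tilde v|\ge4R$ throughout $Q_x$, the zero polynomial works. Otherwise $|\tilde v|\le C\Lambda^2R$ throughout $Q_x$, by the diameter bound and the Lipschitz property of $z_i$. The exponent $\psi=\langle Z,\tilde v\rangle-|\tilde v|^2/2$ is a polynomial in $u$ of degree at most $2q$. By Lemma~\ref{lem:local}(b), there is $\Psi=C\Lambda^4R^2\ge R^2$ that bounds both $|\psi|$ and $|(1,\tilde v)|$ on $Q_x$. With $l=\lceil8\Psi\rceil$,
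\[
 \Bigl|F(\tilde v)-(1,\tilde v)\sum_{j<l}\frac{\psi^j}{j!}\Bigr|\le\Psi e^\Psi\Bigl(\frac{e\Psi}{l}\Bigr)^{l}\le\Psi e^{-7\Psi}\le e^{-R^2}.
\]
So $N=2ql$ suffices. The rule \eqref{eq:rule} is exact on the polynomial, and $|\tilde a_Q|\le C\Lambda$. Its error on $Q_x$ is therefore at most $C\Lambda\eta^de^{-R^2}$. Summing over the cells, $\Phi(\nu_{X,t})$ differs from the sum in \eqref{eq:replace} by at most $C\Lambda^2e^{-R^2}$. Lemma~\ref{lem:local}(c) now gives $|\Phi(\nu_{X,t})-\Phi(P_0)|\preceq\eps_k\Phi_0(P_0)$. The implied factor does not depend on $\Theta$, and we take $\Theta$ at least as large as this factor. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

If $\Theta\eps_k>1/2$, take $s_k=0$. By \eqref{eq:tweedie} and \eqref{eq:grid}, $\gL_k(0)\le CD\log n\preceq\eps_k^2$. Assume from now on that $\Theta\eps_k\le1/2$, and write $\tilde s(x,t)=s_{\nu_{x,t}}(x,t)$.

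\emph{Step 1: form the ratio.} On $\gE$, Lemma~\ref{lem:cubature} gives $\Phi_0(\nu_{X,t})\ge\Phi_0(P_0)/2$. The first bound in \eqref{eq:F} and Lemma~\ref{lem:local}(c) give $|\Phi_1(P_0)|\le6R\,\Phi_0(P_0)$. By \eqref{eq:ratio},
\begin{equation}\label{eq:pointwise}
 \sigma|\tilde s(X,t)-s^*(X,t)|\le2(1+6R)\Theta\eps_k\preceq\eps_k\qquad\text{on }\gE .
\end{equation}

\emph{Step 2: evaluate the formula by a network.} After undoing the affine rescaling of the input, $\tilde s$ is computed in four stages:
\begin{enumerate}[(1)]
\item $m$, $\sigma$ and their reciprocals;
\item the corners of the boxes $Q_x$, by affine maps of $(x/m,\tau)$ and clamping;
\item the weights $w_{Q,j}$ and atoms $\tilde z_Q(u_{Q,j})$, which are polynomials of bounded degree in the corners (constants if $k\ge2$);
\item the two finite sums in \eqref{eq:snu} and their quotient.
\end{enumerate}
This is a circuit in the sense of Lemma~\ref{lem:circuit}, of depth at most $C$. It needs $CD$ wires per atom, hence at most $CD\Lambda M_kN^d\preceq M_k(\log n)^d$ wires.

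Consider all inputs $(X,t)$ that arise from some $t\in I_k$, $y\in\gM$ and $Z\in\gE(y,t)$. For these, the sum in the denominator of \eqref{eq:snu} is $e^{-|Z|^2/2}\Phi_0(\nu_{X,t})\ge e^{-2DR^2}$, by Lemma~\ref{lem:local}(a),(c). Also $m,\sigma\ge n^{-C}$. The number of wires, all coefficients, and all values before the final division are at most $(n\Lambda)^C$. So Lemma~\ref{lem:circuit} applies with $b=CDR^2\preceq1$. It gives a network with $L\preceq1$ and $S_k\preceq M_k(\log n)^d$ that is within $\sqrt De^{-b}\le\eps_k$ of $\tilde s$ on these inputs. Let $s_k$ be the corresponding member of $\gF_k$.

\emph{Step 3: account for truncation and clipping.} Let $\bar s$ be $s^*$ clipped as in \eqref{eq:clip}, and condition on $X_0=y$. Clipping is $1$-Lipschitz, so \eqref{eq:pointwise} gives $\sigma|s_k-\bar s|\preceq\eps_k$ on $\gE\cap\{|X|_\infty\le H\}$. The complement of this event has probability at most $\eps_k^2+2De^{-(H-1)^2/2}\le C\eps_k^2$, and there $\sigma|s_k-\bar s|\le C\sqrt{DH}$. Finally, \eqref{eq:tweedie} and Jensen's inequality give
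\[
 \sigma^2\,\E|\bar s-s^*|^2(X_t,t)\le D\,\E\bigl(|Z_1|-C_{\rm clip}\sqrt H\bigr)_+^2\le Dn^{-C_{\rm clip}^2/2}\le D\eps_k^2 .
\]
Thus $\sigma_t^2\,\E|s_k-s^*|^2(X_t,t)\preceq\eps_k^2$ for all $t\in I_k$. Integrating with \eqref{eq:grid} completes the proof. \qed

\section{Proofs for Score Estimation}\label{app:est}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
\emph{Step 1: the basic inequality.} Put $g_s=\ell_k(s,\cdot)-\ell_k(s_0,\cdot)$. Then
\begin{equation}\label{eq:g}
 g_s(y)=\int_{I_k}\E\bigl\langle s-s_0,\ s+s_0+2Z/\sigma_t\bigr\rangle\od t,
\end{equation}
with $s$ and $s_0$ evaluated at $(m_ty+\sigma_tZ,t)$. By \eqref{eq:tweedie}, $P_0g_s=\gL_k(s)-\gL_k(s_0)$, and by minimality $\mathbb P_ng_{\widehat s_k}\le0$. Suppose that $\Delta\ge0$ satisfies
\begin{equation}\label{eq:Delta}
 (P_0-\mathbb P_n)g_s\le\Delta\|s-s_0\|_k+\Delta^2\qquad\text{for all }s\in\gF_k .
\end{equation}
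Taking $s=\widehat s_k$ and using $\|\widehat s_k-s_0\|_k\le\gL_k(\widehat s_k)^{1/2}+\gL_k(s_0)^{1/2}$, we obtain
\begin{equation}\label{eq:basic}
 \gL_k(\widehat s_k)\le3\gL_k(s_0)+4\Delta^2 .
\end{equation}
We give two choices of $\Delta$.

\emph{Step 2: the covering bound.} Let $V=CDH\log n$. By \eqref{eq:g}, \eqref{eq:clip} and Cauchy--Schwarz, $|g_s|\le V$ and $P_0g_s^2\le V\|s-s_0\|_k^2$. In the same way, if $s$ and $s'$ are uniformly within $1/n$, then $|g_s-g_{s'}|\le V/n$ and $\|s-s'\|_k\le\sqrt V/n$. Fix $r>0$ and put $r'=r+\log\mathcal N_k$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-r}$ every $s'$ in a minimal $(1/n)$-net of $\gF_k$ satisfies
\[
 (P_0-\mathbb P_n)g_{s'}\le\|s'-s_0\|_k\sqrt{2Vr'/n}+2Vr'/n .
\]
On this event \eqref{eq:Delta} holds with $\Delta^2=CV(1+r')/n$. Integrating the resulting tail bound in \eqref{eq:basic} proves \eqref{eq:oracle-a}.

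\emph{Step 3: the variance bound.} Let $k\ge2$. Let $\varphi_y$ be the density of $m_ty+\sigma_tZ$, and put $\xi_y=(\varphi_y,\sigma_t\nabla\varphi_y)$. Then \eqref{eq:g} reads
\[
 g_s(y)=\int_{I_k}\!\int\bigl\langle s-s_0,\ (s+s_0)\varphi_y-2\nabla\varphi_y\bigr\rangle\od x\od t,
\]
which is linear in $\xi_y$. By \eqref{eq:clip} and Cauchy--Schwarz, \eqref{eq:Delta} holds with
\[
 \Delta^2=CDH\int_{I_k}\!\int\frac{|(P_0-\mathbb P_n)\xi|^2}{p_t}\od x\,\frac{\mathrm dt}{\sigma_t^2}.
\]
Since the samples are independent,
\[
 \E\Delta^2=\frac{CDH}{n}\int_{I_k}\chi_t\,\frac{\mathrm dt}{\sigma_t^2},\qquad
 \chi_t=\iint\frac{|\xi_y-P_0\xi|^2}{p_t}\od x\od P_0(y).
\]
In view of \eqref{eq:grid} and \eqref{eq:basic}, it remains to show that $\chi_t\preceq(1\wedge\tau)^{2-d}/\tau^2$, where $\tau=\tau_t$.

Let $v=(y-y')/\tau$. At $x=m_ty'+\sigma_tZ$ we have $(\xi_y-\xi_{y'})/\varphi_{y'}=(F_0(v)-1)(1,-Z)+F_0(v)(0,v)$. For $|v|\le1$, the variable $F_0(v)-1=e^{\langle Z,v\rangle-|v|^2/2}-1$ has $L^4$ norm at most $C|v|$. Since also $\int|\xi_{y'}|^2/\varphi_{y'}=1+D$, we get
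\begin{equation}\label{eq:gauss}
 \int\frac{|\xi_y-\xi_{y'}|^2}{\varphi_{y'}}\le CD\,\frac{|y-y'|^2}{\tau^2},\qquad
 \int\frac{|\xi_y|^2}{\varphi_{y'}}\le CD\qquad\text{if }|y-y'|\le\tau .
\end{equation}

If $\tau\ge\sqrt D$, this applies to all $y,y'\in\gM$. Cauchy--Schwarz gives
$|\xi_y-P_0\xi|^2/p_t\le\int|\xi_y-\xi_{y'}|^2\varphi_{y'}^{-1}\od P_0(y')$, so $\chi_t\le CD^2/\tau^2$.

If $\tau<\sqrt D$, let $B=B(y,\tau)$. Cauchy--Schwarz gives $P_0(B)^2\le p_t\int_B\varphi_{y'}^{-1}\od P_0(y')$, so \eqref{eq:gauss} yields $\int|\xi_y|^2/p_t\le CD/P_0(B)$. Bounding the variance by the second moment and using \eqref{eq:ball}, we get $\chi_t\preceq(1\wedge\tau)^{-d}\le D(1\wedge\tau)^{2-d}/\tau^2$. This proves \eqref{eq:oracle-b}.
\end{proof}

\section{Proofs for $\W$ Distribution Estimation}\label{app:w1}

For a probability measure $\mu$, let $\sqrt\mu$ denote the square root of its density with respect to a common dominating measure. The Hellinger distance $\Hel(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$ does not increase under measurable maps and satisfies $\Hel^2\le2\wedge\KL$. By Cauchy--Schwarz,
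\begin{equation}\label{eq:hel}
 \Bigl|\int f\od\mu-\int f\od\mu'\Bigr|\le\bigl(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\mu')}\bigr)\Hel(\mu,\mu').
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
\emph{Step 1: interpolate.} For $0\le k\le K$, let $\mathsf P_k$ be the law of the reverse path started from $P_T$, driven by $s^*$ on $[t_k,T]$ and by $\widehat s$ on $[t_0,t_k]$. Let $\mathsf P_{K+1}$ be the law of the path started from $\gamma$ and driven by $\widehat s$, and put $t_{K+1}=T$. Let $\mu_k$ be the law of $Y_{t_0}$ under $\mathsf P_k$. Then $\mu_0=P_{t_0}$ and $\mu_{K+1}=\widehat P_{t_0}$.

Put $\delta_k=\Hel(\mathsf P_{k-1},\mathsf P_k)$. All drifts are uniformly Lipschitz in $x$ and have linear growth; for $s^*$ this holds because $P_0$ has compact support. Under $\mathsf P_{k-1}$ we have $Y_t\sim P_t$ on $I_k$. Girsanov's theorem \cite[Chapter~7]{liptser} therefore gives, for $k\le K$,
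\[
 \delta_k^2\le\KL(\mathsf P_{k-1}\|\mathsf P_k)=\int_{I_k}\alpha(t)\,\E|\widehat s-s^*|^2(X_t,t)\od t\le C\gL_k(\widehat s).
\]
By convexity of $\KL$ and its formula for Gaussians, $\delta_{K+1}^2\le\KL(P_T\|\gamma)\le CDm_T^2$.

Let $U_t=Y_t/m_t$, and let $s$ be the driving score. Since $\tau_t'=\alpha(t)/(m_t\sigma_t)$, the reverse equation integrates to
\begin{equation}\label{eq:U}
 U_{t_0}=U_{t_k}+2\int_{t_0}^{t_k}\sigma_ts(Y_t,t)\,\tau_t'\od t+(\bt_k^2-\bt_0^2)^{1/2}Z',\qquad Z'\sim\gamma .
\end{equation}

\emph{Step 2: change the score on one slab.} Let $1\le k\le K$. We have $|\sigma_t\widehat s|\le C\sqrt{DH}$ everywhere, and $\E|\sigma_ts^*(X_t,t)|^2\le D$. By \eqref{eq:U}, $U_{t_0}-U_{t_k}$ has $L^2$ norm at most $C\sqrt{DH}\,\bt_k$ under both $\mathsf P_{k-1}$ and $\mathsf P_k$. Moreover $U_{t_k}$ has the same law under both. For a $1$-Lipschitz $g$, apply \eqref{eq:hel} to the path functional $f=g(m_{t_0}U_{t_0})-g(m_{t_0}U_{t_k})$. Kantorovich duality then gives
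\begin{equation}\label{eq:slab}
 \W(\mu_{k-1},\mu_k)\le C\sqrt{DH}\,\bt_k\delta_k .
\end{equation}

\emph{Step 3: change the initial law.} Let $A_k=\bigl\||x|\sqrt{\mu_k}\bigr\|_2$ be the root second moment of $\mu_k$. By \eqref{eq:U}, for $0\le k\le K+1$, under $\mathsf P_k$ we have
\[
 |Y_{t_0}|\le C(1+\bt_k)\bigl(\sqrt{DH}+|Z|+|Z'|\bigr)
\]
for some standard Gaussian vectors $Z,Z'$. Put $\varrho_k=C'\sqrt{DH}(1+\bt_k)$ with $C'$ a large constant. Since $\bt_k\le n^C$, Gaussian tail bounds give $\int_{|x|>\varrho_k}|x|^2\od\mu_j\le1$ for all $j\le k$. Splitting at $|x|=\varrho_k$ and using $\delta_k\le\sqrt2$, we obtain
\[
 A_k-A_{k-1}\le\bigl\||x|(\sqrt{\mu_k}-\sqrt{\mu_{k-1}})\bigr\|_2\le\varrho_k\delta_k+2\preceq1+\bt_k\delta_k .
\]
Now $A_0\le2\sqrt D$, $K\le C\log n$ and $\bt_{K+1}\delta_{K+1}\le C\sqrt D$. Hence $A_K+A_{K+1}\preceq1+\sum_{k\le K}\bt_k\delta_k$. Applying \eqref{eq:hel} to $1$-Lipschitz functions that vanish at the origin gives
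\[
 \W(\mu_K,\mu_{K+1})\le(A_K+A_{K+1})\,\delta_{K+1}\preceq m_T\Bigl(1+\sum_{k\le K}\bt_k\delta_k\Bigr).
\]
Adding \eqref{eq:slab} over $k$ and using $m_T\le1$ completes the proof.
\end{proof}

\section{Technical Toolkit}

We use three published facts, none of which concerns manifolds or scores.

\begin{fact}[Tchakaloff's theorem; see \cite{bayer}]\label{fact:tchakaloff}
For every finite positive measure on a compact set in $\R^d$ and every $N$, there is a positive measure on at most $\binom{N+d}{d}$ points of that set which gives the same integral to every polynomial of degree at most $N$.
\end{fact}

\begin{fact}[{\cite[Lemma~3]{suzuki}}, applied to each output coordinate]\label{fact:cover}
The class $\gF_k(L,S_k)$ satisfies $\log\mathcal N_k\le CDS_kL\log(nDLS_ke^L)$.
\end{fact}

\begin{fact}[{\cite[Lemmas~B.1, F.6, F.7, F.12]{oko}}]\label{fact:gates}
Let $b\ge2\vee\log(1/t_0)$. Each of the functions
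\[
 uu'\ \text{ on }[-e^b,e^b]^2,\qquad 1/u\ \text{ on }[e^{-b},e^b],\qquad e^{-u}\ \text{ on }[0,\infty),\qquad m_t\text{ and }\sigma_t\ \text{ on }[t_0,T]
\]
is uniformly within $e^{-b}$ of a ReLU network whose depth, width, sparsity and log-weight bound are at most $Cb^4$.
\end{fact}

A \emph{circuit} is a directed acyclic graph of gates, whose edges we call wires. Each gate is an affine map with coefficients bounded by $e^b$, a ReLU, or one of the functions in Fact~\ref{fact:gates}. The gates $m_t$ and $\sigma_t$ are applied only to the input time.

\begin{lemma}[From circuits to networks]\label{lem:circuit}
Let $b$ be as in Fact~\ref{fact:gates}, and let a circuit have depth at most $C$ and $w\le e^b$ wires. Suppose that, for all inputs in a set $\mathcal X$, every gate from Fact~\ref{fact:gates} receives an argument in its stated domain. Then some ReLU network computes each output within $e^{-b}$ on $\mathcal X$. Its depth and log-weight bound are at most $Cb^4$, and its width and sparsity are at most $Cwb^4$.
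\end{lemma}

\begin{proof}
Precede each gate from Fact~\ref{fact:gates} by clamping to its domain. This is an exact ReLU operation and changes nothing on $\mathcal X$. The schedule gates receive exact arguments, and every other gate is now globally $e^{3b}$-Lipschitz in the maximum norm. Replace each gate from Fact~\ref{fact:gates} by its network with parameter $C'b$ in place of $b$. An error $\delta$ at one level of the circuit becomes at most $e^{3b}\delta+e^{-C'b}$ at the next. The depth is bounded, so the final error is at most $e^{-b}$ for a large constant $C'$. The identity $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$ carries values across layers, at a cost of $Cb^4$ weights per wire.
\end{proof}

\end{document}
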